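\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{\bf Near-Optimal Synthesis of Recursive Interval Observers for Discrete-Time Systems with Bounded Jacobians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interval observers are synthesized for discrete-time systems with $m$ linear, noise-free outputs and a nonlinearity whose Jacobian is bounded entrywise. For a prescribed convergence rate, constant gains are obtained from one semidefinite program of polynomial size. It yields a stable observer whenever the program of Tahir and A\c{c}\i kme\c{s}e or the later three-gain design does. The infimum of its feasible rates is at most $1+\sqrt{\pi\ln(16m)}$ times the best rate of any recursive interval observer, that is, one that propagates its box a step at a time in the given coordinates. Rates are worst-case over the Jacobian bounds. The order of this factor is sharp for the program, and some power of $\ln m$ is unavoidable in polynomial time unless NP has quasi-polynomial-time algorithms. A second design, by linear programs, matches all recursive observers up to an arbitrarily small loss in rate and a factor $m+1$ in the width of the Jacobian bounds.
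\end{abstract}

\section{Introduction}
Guaranteed state estimation for a nonlinear discrete-time system (NDT) asks for a set that is certain to contain the state. Many set representations are in use, and \cite{HA} gives a recent comparison. An interval observer (IO) uses a box. Its design has to secure two properties: the errors between the state and its bounds stay nonnegative, and they are input-to-state stable (ISS).

For linear systems, IO design is well developed \cite{MDN,BK,WLS}, and redundant coordinates give a time-invariant IO for every detectable system \cite{ZPY}. For NDTs with bounded Jacobians, Tahir and A\c{c}\i kme\c{s}e \cite[Theorem 1]{TA} inject the output into the nonlinearity and find the gains from a semidefinite program (SDP), with a grid search over two scalars. Khajenejad and Yong \cite{KY} obtain positivity by construction from mixed-monotone decompositions. The three-gain design of \cite{PKDY,KPY} adds feedback from the next output, following \cite{WLS}. These are the closest earlier results. Each gives a sufficient condition, or an optimum within a fixed observer structure, and each implies a linear comparison system for the width of the box. When such a program is infeasible, it says nothing about IOs of a different structure.

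In this paper, the linear propagation of widths is replaced by a root-sum-square law, and each state component has its own injection gain. The synthesis is then convex. Moreover, its conservatism can be bounded against all \emph{recursive} IOs (\S\ref{s:obj}), including nonlinear and time-varying ones with unlimited computation. For the systems of \cite{TA} with $m$ outputs, the contributions are the following:
\begin{enumerate}[i.]
\item A single SDP certifies every rate larger than one certified by \cite{TA} or by the comparison system of \cite{KPY}. It is within a factor $\kappa_m=1+\sqrt{\pi\ln(16m)}$ of the best worst-case rate of recursive IOs, whatever the state dimension (Theorem \ref{t:main} and Corollary \ref{c:old}).
\item A design by linear programs (LPs) moves the loss from the rate to the Jacobian bounds, where it is at most a factor $m+1$ (Theorem \ref{t:lp}).
\item On an explicit family, the SDP improves by a factor $\sqrt m$ on every linear comparison system that is valid for the given Jacobian bounds, in any linear coordinates (Theorem \ref{t:lim}).
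\item The order of $\kappa_m$ is sharp for the SDP. Under standard complexity assumptions, no polynomial-time method avoids some power of $\ln m$, or has any such guarantee against all nonrecursive IOs (Theorem \ref{t:lim}).
\end{enumerate}
The comparisons concern feasibility and convergence rate. Disturbance gains, which \cite{KY,PKDY,KPY} optimize, are not optimized here.

Several tools are borrowed. Scaling the gains by a positive left vector is standard for positive systems \cite{BK}. Logarithmic bounds for semidefinite relaxations go back to \cite{NRT}, and \cite{BN} is a precedent for bounding conservatism under interval uncertainty. The factor $\kappa_m$ is derived by combining Lewis' normalization \cite{Lewis} with the truncation proof of Grothendieck's inequality \cite{DJT}. The diagonal quadratic bound behind the root-sum-square law is a form of Pietsch domination \cite{DJT}.

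The setting and two lemmas are given in \S\ref{s:pre}, and the IO in \S\ref{s:io}. The synthesis is carried out in \S\ref{s:syn} and extended to transformed coordinates in \S\ref{s:coord}. Lower bounds are proved in \S\ref{s:lim}, and \S\ref{s:ex} contains examples.

\subsection{Notation}
Inequalities and $|\cdot|$ act entrywise, as do squares and square roots of vectors. The $i$th row of $M$ is $M_i$ and its $j$th column is $M_{\cdot j}$. The identity matrix is $I$, so $I_i$ is a unit row vector. The vector of ones is $\one$, the Euclidean norm is $\|\cdot\|$, and the spectral radius is $\rho(\cdot)$. Positive semidefiniteness is written $M\succeq0$, and $\star$ marks a block fixed by symmetry.

\section{Preliminaries}\label{s:pre}
\subsection{System Description}
The NDT has state $x\in\R^n$, output $y\in\R^m$, and dynamics
\begin{align}
x[k+1]=f(x[k])+w[k],\qquad y[k]=Cx[k],\qquad f(x)=Ax+p(x).\label{e:sys}
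\end{align}
Redundant outputs and trivial cases are discarded, so $C$ has rank $m$ and $1\le m<n$.

\begin{assumption}\label{a:p}
The known function $p$ is differentiable, and $\underline D\le\frac{\partial p}{\partial x}\le\overline D$ on $\R^n$ for given matrices $\underline D,\overline D$.
\end{assumption}
\begin{assumption}\label{a:w}
The disturbance satisfies $|w[k]-\hat w|\le\delta$ for all $k$, with given $\hat w,\delta\in\R^n$.
\end{assumption}

Any $p$ that obeys these Jacobian bounds is called \emph{admissible}. Put $\hat D=(\overline D+\underline D)/2$, $\Delta=(\overline D-\underline D)/2$, $\hat A=A+\hat D$, and $\tilde f(x)=f(x)-\hat Ax$. The mean-value theorem, applied to each component, gives
\begin{align}
|\tilde f(x)-\tilde f(x')|\le\Delta|x-x'|.\label{e:mv}
\end{align}

\subsection{Interval Observer Objectives}\label{s:obj}
An IO starts from any box containing $x[0]$. From the outputs it causally generates boxes $\mathcal B[k]=[\underline x[k],\overline x[k]]$ with centers $c[k]$ and radii $r[k]$. The objectives are:
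\begin{enumerate}
\item {\bf Positivity.} The error $\varepsilon[k]=(\overline x[k]-x[k],\,x[k]-\underline x[k])$ is nonnegative for all $k$.
\item {\bf Rate $\lambda$.} There is a constant $\gamma$ such that, for all trajectories and initial boxes,
\[
\|r[k]\|\le\gamma\Big(\lambda^k\|r[0]\|+\sum_{j=0}^{k-1}\lambda^j\|\delta\|\Big).
\]
\end{enumerate}
Under positivity, $\sqrt2\|r\|\le\|\varepsilon\|\le2\|r\|$. The disturbance measure of \cite{TA} is related to $\delta$ in the same way. Hence a rate $\lambda<1$ implies ISS in the sense of \cite{TA}.

An IO is called \emph{recursive} if, for all $k$,
\begin{align}
\mathcal B[k+1]\supseteq\{f(x)+w:\ x\in\mathcal B[k],\ Cx=y[k],\ |w-\hat w|\le\delta\}.\label{e:rec}
\end{align}
Nothing is assumed about how $\mathcal B[k+1]$ is computed. The IO of \cite[Theorem 1]{TA} is recursive, and so is the IO that finds the smallest box in \eqref{e:rec} by global optimization.

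\subsection{Useful Lemmas}
For $v\ge0$ define
\[
\mathcal P(v)=\{e:\ Ce=0,\ |e|\le v\},\qquad
\Theta_i(v)=\max_{e\in\mathcal P(v)}\big(|\hat A_ie|+\Delta_i|e|\big),
\]
and let $\varrho=\inf\{\lambda:\Theta(v)\le\lambda v\text{ for some }v>0\}$. The first lemma identifies $\varrho$ as the best worst-case rate of recursive IOs. It serves only as a benchmark, and its proof follows a standard argument of nonlinear Perron--Frobenius theory \cite{LN}.

\begin{lemma}\label{l:bench}
For every admissible $p$ and every $\lambda>\varrho$, some recursive IO has rate $\lambda$. Conversely, there is an admissible linear $p$ for which every recursive IO, started from a cube centered at $x[0]$, satisfies $\|r[k]\|_\infty\ge\varrho^k\|r[0]\|_\infty$. For this $p$, no recursive IO has a rate below $\varrho$, and none is ISS if $\varrho\ge1$.
\end{lemma}
\begin{proof}
Two points of $\mathcal B[k]$ with the same output differ by an element of $2\mathcal P(r[k])$. By \eqref{e:mv}, the smallest box in \eqref{e:rec} therefore has $r[k+1]\le\Theta(r[k])+\delta$. The map $\Theta$ is monotone and positively homogeneous. So $\Theta(v)\le\lambda v$ with $v>0$ gives rate $\lambda$, as is seen in the norm $\max_i|r_i|/v_i$.

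The same two properties make $\Theta$ continuous on positive vectors. For $\eta>0$, the map $v\mapsto(\Theta(v)+\eta\one)/\one^\top(\Theta(v)+\eta\one)$ sends the unit simplex into a compact convex subset consisting of positive vectors. Brouwer's theorem gives $v>0$ in the simplex with $\Theta(v)+\eta\one=\mu v$, and $\mu\ge\varrho$ by the definition of $\varrho$. Let $e^i$ attain $\Theta_i(v)$, with its sign chosen so that $\hat A_ie^i\ge0$. Letting $\eta\to0$ along a subsequence and rescaling yields $\mu\ge\varrho$, $v\ge0$ with $\|v\|_\infty=1$, and $e^i\in\mathcal P(v)$ with $\hat A_ie^i+\Delta_i|e^i|=\mu v_i$.

Take $f(x)=Mx$ with $M_{ij}=\hat A_{ij}+\Delta_{ij}\sgn(e^i_j)$, so that $M_ie^i=\mu v_i$. Suppose $\mathcal B[k]\supseteq x[k]+s[-v,v]$. The points $x[k]\pm se^i$ lie in $\mathcal B[k]$ and have output $y[k]$. By \eqref{e:rec}, the $i$th side of $\mathcal B[k+1]$ contains $x_i[k+1]\pm s\mu v_i$. Thus $\mathcal B[k+1]\supseteq x[k+1]+s\mu[-v,v]$, and induction gives the bound. The last assertion follows because the initial cube can be arbitrarily large.
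\end{proof}

The second lemma compares $\mathcal P(v)$ with its semidefinite relaxation
\[
\mathcal X(v)=\{X\succeq0:\ CX=0,\ X_{jj}\le v_j^2\text{ for all }j\}.
\]
The loss depends on the number $m$ of equations, and not on the number $n$ of inequalities.

\begin{lemma}\label{l:round}
For $v>0$ and any finite family of row vectors $\beta_l$,
\[
\max_{X\in\mathcal X(v)}\sum_l\sqrt{\beta_lX\beta_l^\top}\le\kappa_m\max_{e\in\mathcal P(v)}\sum_l|\beta_le|,\qquad
\kappa_m=1+\sqrt{\pi\ln(16m)}.
\]
\end{lemma}
\begin{proof}
Rescale the coordinates so that $v=\one$. Denote the maximum on the left by $\psi$ and the one on the right by $\theta$.

First, $C$ is normalized as in \cite{Lewis}. The function $B\mapsto\sum_j\|BC_{\cdot j}\|$ is a norm on $\R^{m\times m}$, so it has a minimizer on $\{\det B=1\}$. Replace $C$ by $BC$, which has the same kernel. Write $C_{\cdot j}=\omega_ju_j$ with $\omega_j\ge0$ and $\|u_j\|=1$. Differentiation along $\exp(sH)$ gives $\sum_j\omega_ju_j^\top Hu_j=0$ whenever $\tr H=0$. Hence $\sum_j\omega_ju_ju_j^\top$ is a multiple of $I$, and it equals $I$ after $C$ is scaled. Taking traces, $\sum_j\omega_j=m$. The matrix with entries $\Pi_{ij}=\omega_ju_i^\top u_j$ then satisfies
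\begin{align}
C\Pi=C,\qquad|\Pi_{ij}|\le\omega_j,\qquad
\sum_j|\Pi_{ij}|\le\sqrt m\Big(\sum_j\omega_j(u_i^\top u_j)^2\Big)^{1/2}=\sqrt m.\label{e:Pi}
\end{align}

Let $g$ be a centered Gaussian vector whose covariance attains $\psi$. With $a=\sqrt{2/\pi}$, this gives $\E\sum_l|\beta_lg|=a\psi$. Put $t=\sqrt{2\ln(16m)}>2.35$ and $h_j=\sgn(g_j)\max\{|g_j|-t,0\}$. Each $g_j$ has variance at most one, so for $d=1,2$,
\[
\E|h_j|^d\le a\int_0^\infty s^d\exp\big(-(t+s)^2/2\big)\,ds\le\frac{a\,d!}{16\,m\,t^{d+1}}.
\]
Split $g=e+e'$, where $e=(g-h)+\Pi h$ and $e'=(I-\Pi)h$. Both parts lie in $\ker C$ almost surely. By \eqref{e:Pi}, Minkowski's inequality, and $(1+\sqrt m)^2\le4m$,
\[
\E\|e\|_\infty\le t+\sum_j\omega_j\E|h_j|\le t+0.01,\qquad
\E(e_j')^2\le\frac{a}{2t^3}=:\eta^2.
\]
Thus $\eta^{-2}\E\,e'e'^\top\in\mathcal X(\one)$, and Jensen's inequality gives $\E\sum_l|\beta_le'|\le\eta\psi$. Also $\sum_l|\beta_le|\le\theta\|e\|_\infty$. Therefore $(a-\eta)\psi\le(t+0.01)\theta$. Finally, $\kappa_m=1+t/a$, $a>0.79$, $\eta<0.18$, and $t\eta/a<0.52$, so
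\[
\kappa_m(a-\eta)=t+a-\eta-t\eta/a>t+0.01.
\]
Hence $\psi\le\kappa_m\theta$.
\end{proof}

\section{Proposed Interval Observer}\label{s:io}
The IO has bounds $\overline x=c+r$ and $\underline x=c-r$, where, for $i=1,\dots,n$,
\begin{subequations}\label{e:io}
\begin{align}
c_i[k+1]&=T_i\Big(f\big(c[k]+K^{(i)}(y[k]-Cc[k])\big)+\hat w\Big)+N_iy[k+1],\\
r[k+1]&=\sqrt{G\,r[k]^2}+|T|\delta,\qquad T=I-NC.
\end{align}
\end{subequations}
Here $K^{(i)}\in\R^{n\times m}$ are injection gains and $G\ge0$ is an $n\times n$ coupling matrix. The gain $N\in\R^{n\times m}$ is that of \cite{WLS,PKDY}, and it is optional. With $N=0$, the IO uses the same measurements as that of \cite{TA} and evaluates each component of $f$ once per step.

\begin{problem}\label{p:1}
Given $\lambda>0$, compute $K^{(i)}$, $N$, and $G$ such that, for every admissible $p$, \eqref{e:io} satisfies positivity and has rate $\lambda$.
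\end{problem}

\section{Interval Observer Synthesis}\label{s:syn}
Let the columns of $V$ be a basis of $\ker C$. The unknowns are $q\in\R^n$, $Y\in\R^{n\times m}$, and $E,Z,\Sigma,\Omega\in\R^{n\times n}$. With $Q=\diag(q)-YC$, the constraints are, for $i,l=1,\dots,n$,
\begin{subequations}\label{e:sdp}
\begin{gather}
-E\le Q\le E,\qquad Z>0,\qquad\one^\top Z\le\lambda^2q^\top,\label{e:lin}\\
\begin{bmatrix}\Sigma_{il}&(E\Delta)_{il}\\ \star&\Omega_{il}\end{bmatrix}\succeq0,\label{e:small}\\
\begin{bmatrix}q_i-\Sigma_i\one&Q_i\hat AV\\ \star&V^\top\diag(Z_i-\Omega_i)V\end{bmatrix}\succeq0.\label{e:big}
\end{gather}
\end{subequations}
For a prescribed rate $\lambda$, this is an SDP in $O(n^2)$ variables. It is homogeneous, so $Z>0$ can be imposed as $Z\ge\one\one^\top$. Feasibility is preserved when $\lambda$ increases. Let $\lambda_*$ be the infimum of the feasible $\lambda>0$, and let $\lambda_0\ge\lambda_*$ be the same infimum with $Y=0$ imposed.

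\begin{theorem}\label{t:main}
Let Assumptions \ref{a:p} and \ref{a:w} hold for \eqref{e:sys}. For any solution of \eqref{e:sdp} with $\lambda>0$, set
\begin{gather}
N=\diag(q)^{-1}Y,\qquad G=\diag(q)^{-1}Z,\nonumber\\
K^{(i)}=\diag(Z_i)^{-1}C^\top\big(C\diag(Z_i)^{-1}C^\top\big)^{-1}.\label{e:K}
\end{gather}
Then the IO \eqref{e:io} solves Problem \ref{p:1}:
\begin{enumerate}[i.]
\item It satisfies positivity, and it is recursive if $Y=0$.
\item It has rate $\lambda$. In particular, it is ISS if $\lambda<1$.
\end{enumerate}
Moreover, the feasible rates obey the following bounds:
\begin{enumerate}[i.]\setcounter{enumi}{2}
\item For all $N,L,K\in\R^{n\times m}$, with $T=I-NC$,
\begin{align}
\lambda_*\le\rho(\Gamma),\qquad\Gamma=|T\hat A-LC|+|T|\,\Delta\,|I-KC|.\label{e:Gam}
\end{align}
If $N=0$, then also $\lambda_0\le\rho(\Gamma)$.
\item $\varrho\le\lambda_0\le\kappa_m\varrho$. Hence, if \eqref{e:sdp} is infeasible at $\lambda$, there is an admissible linear $p$ for which no recursive IO has a rate below $\lambda/\kappa_m$.
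\end{enumerate}
\end{theorem}

\begin{proof}
The proof has four parts. The first two establish the properties of the IO. The third gives a criterion for feasibility, from which the fourth derives the bounds. For a row vector $t$ and $X\succeq0$, write
\[
\phi(t,X)=\sqrt{t\hat AX\hat A^\top t^\top}+\sum_l(|t|\Delta)_l\sqrt{X_{ll}}.
\]

\paragraph{Positivity}
By \eqref{e:lin}, $q>0$, and $T=\diag(q)^{-1}Q$. Let $X\succeq0$ satisfy $CX=0$, so that $X=VX'V^\top$ with $X'\succeq0$. The constraints \eqref{e:sdp} give
\begin{align*}
Q_i\hat AX\hat A^\top Q_i^\top&\le(q_i-\Sigma_i\one)\cdot\sum_j(Z_{ij}-\Omega_{ij})X_{jj},\\
(|Q_i|\Delta)_l^2X_{ll}&\le\Sigma_{il}\cdot\Omega_{il}X_{ll},\qquad l=1,\dots,n.
\end{align*}
In these $n+1$ products both factors are nonnegative. The first factors sum to $q_i$, and the second factors sum to $\sum_jZ_{ij}X_{jj}$. By the Cauchy--Schwarz inequality, $\phi(Q_i,X)^2\le q_i\sum_jZ_{ij}X_{jj}$. Division by $q_i^2$ yields
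\begin{align}
\phi(T_i,X)^2\le\sum_jG_{ij}X_{jj}.\label{e:key}
\end{align}

Now let $x\in\mathcal B[k]$ satisfy $Cx=y[k]$, and put $\hat x=c[k]+K^{(i)}(y[k]-Cc[k])$. Then $e=x-\hat x$ equals $(I-K^{(i)}C)(x-c[k])$. By \eqref{e:K}, $I-K^{(i)}C$ is the orthogonal projection onto $\ker C$ for the inner product with weights $G_{ij}$. Hence $Ce=0$ and $G_ie^2\le G_ir[k]^2$. From \eqref{e:mv} and \eqref{e:key},
\[
|T_i(f(x)-f(\hat x))|\le\phi(T_i,ee^\top)\le\sqrt{G_ir[k]^2}.
\]
Since $x[k+1]=T(f(x[k])+w[k])+Ny[k+1]$, the choice $x=x[k]$ gives $|x[k+1]-c[k+1]|\le r[k+1]$. Positivity follows by induction. If $Y=0$, then $T=I$, and the same estimate for general $x$ proves \eqref{e:rec}.

\paragraph{Rate}
Let $\|r\|_q=(q^\top r^2)^{1/2}$. By \eqref{e:lin}, $q^\top G\le\lambda^2q^\top$. The triangle inequality gives
\[
\|r[k+1]\|_q\le\lambda\|r[k]\|_q+\big\||T|\delta\big\|_q,
\]
which proves assertion ii.

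\paragraph{A Criterion for Feasibility}
It is claimed that \eqref{e:sdp} has a solution with $Y=\diag(q)N$ whenever $T=I-NC$ and $v>0$ satisfy
\begin{align}
\max_{X\in\mathcal X(v)}\phi(T_i,X)<\lambda v_i\quad\text{for all }i.\label{e:crit}
\end{align}
Fix $i$. Put $b=|T_i|\Delta$, $\beta_0=T_i\hat A$, and $\beta_l=b_lI_l$ for $l\ge1$. For small $\eta>0$, the maximum $\mu$ of $\sum_{l=0}^n(\beta_lX\beta_l^\top+\eta)^{1/2}$ over the compact convex set $\mathcal X(v)$ is below $\lambda v_i$. Let $X^*$ attain it, and define
\[
\vartheta_l=(\beta_lX^*\beta_l^\top+\eta)^{1/2}/\mu,\qquad B=\sum_{l=0}^n\beta_l^\top\beta_l/\vartheta_l.
\]
The $\vartheta_l$ are positive and sum to one. The gradient of the objective at $X^*$ is $B/(2\mu)$, so $\tr(BX)\le\tr(BX^*)\le\mu^2$ on $\mathcal X(v)$.

In the variable $X'$, where $X=VX'V^\top$, the maximization of $\tr(BX)$ over $\mathcal X(v)$ is a strictly feasible SDP. By duality, there is a row vector $G_i\ge0$ with
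\begin{align}
V^\top(\diag(G_i)-B)V\succeq0,\qquad G_iv^2<\lambda^2v_i^2.\label{e:dual}
\end{align}
A small increase makes $G_i>0$ and preserves \eqref{e:dual}.

These rows form a positive matrix $G$ with $Gv^2<\lambda^2v^2$, so $\rho(G)<\lambda^2$. Let $q>0$ be its left Perron vector. Set $Y=\diag(q)N$, $Z=\diag(q)G$, and $E=|Q|$, so that \eqref{e:lin} holds. With the $b$ and $\vartheta$ of row $i$, set $\Sigma_{il}=q_i\vartheta_l$ and $\Omega_{il}=q_ib_l^2/\vartheta_l$. Then \eqref{e:small} holds because $(E\Delta)_{il}=q_ib_l$. The corner entry in \eqref{e:big} is $q_i\vartheta_0>0$, and its Schur complement is $q_i$ times the matrix in \eqref{e:dual}. This proves the claim.

\paragraph{Bounds on the Feasible Rates}
For $X\in\mathcal X(v)$ and row vectors $\beta,\ell$,
\[
\sqrt{\beta X\beta^\top}=\sqrt{(\beta-\ell C)X(\beta-\ell C)^\top}\le|\beta-\ell C|v.
\]
The choices $(\beta,\ell)=(T_i\hat A,L_i)$ and $(I_l,K_l)$ give $\phi(T_i,X)\le\Gamma_iv$. For every $\lambda>\rho(\Gamma)$, some $v>0$ has $\Gamma v<\lambda v$, so \eqref{e:crit} holds. This proves assertion iii.

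If $\lambda>\kappa_m\varrho$, some $v>0$ has $\kappa_m\Theta(v)<\lambda v$. Lemma \ref{l:round} gives $\phi(I_i,X)\le\kappa_m\Theta_i(v)$ on $\mathcal X(v)$, so \eqref{e:crit} holds with $N=0$. Thus $\lambda_0\le\kappa_m\varrho$. The rest of assertion iv follows from assertions i and ii and Lemma \ref{l:bench}.
\end{proof}

The factor grows slowly: $\kappa_1<4$ and $\kappa_{100}<6$. Assertion iii covers the earlier designs, as the next result shows.

\begin{corollary}\label{c:old}
If the program of \cite[Theorem 1]{TA} is feasible with Lyapunov decay parameter $\mu<1$, then $\lambda_0\le\sqrt\mu<1$. If $\Gamma'$ is the comparison matrix of \cite[(30)]{KPY} for \eqref{e:sys}, with any gains, then $\lambda_*\le\rho(\Gamma')$.
\end{corollary}
\begin{proof}
The program of \cite{TA} provides gains $L,K$ and matrices
\[
\mathcal A=\begin{bmatrix}A-LC+F&F\\F&A-LC+F\end{bmatrix}\ge0,\qquad
\Psi=\begin{bmatrix}\Psi'&F'\\F'&\Psi'\end{bmatrix}\ge0,
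\]
with $0\le D(I-KC)+F'\le\Psi'$ whenever $\underline D\le D\le\overline D$. Its matrix inequality provides a positive definite $P$ such that $(\mathcal A\varepsilon+\zeta)^\top P(\mathcal A\varepsilon+\zeta)\le\mu\,\varepsilon^\top P\varepsilon$ whenever $(\Psi\varepsilon-\zeta)^\top\zeta\ge0$. The choice $\zeta=\Psi\varepsilon$ gives $\rho(\mathcal A+\Psi)\le\sqrt\mu$. On vectors with two equal blocks, $\mathcal A+\Psi$ acts as $M=A-LC+2F+\Psi'+F'$, so $\rho(M)\le\sqrt\mu$.

The sign conditions give $|A-LC|\le A-LC+2F$ and $|D(I-KC)|\le\Psi'+F'$. Hence $|A-LC+D(I-KC)|\le M$. Maximizing each entry over $D$ yields
\[
|\hat A-(L+\hat DK)C|+\Delta|I-KC|\le M,
\]
and assertion iii applies with $N=0$.

For a linear output, the matrix of \cite{KPY} is $\Gamma'=|TA'-LC|+2|T|\Delta$, where $A'$ is a vertex of the interval $[\hat A-\Delta,\hat A+\Delta]$. Since $|A'-\hat A|=\Delta$, it dominates the matrix $\Gamma$ in \eqref{e:Gam} with $K=0$.
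\end{proof}

\subsection{Synthesis for Slow Dynamics}
Assertion iv guarantees an ISS design only if $\varrho<1/\kappa_m$. For rates near one, as under fast sampling, it is preferable to lose a factor in $\Delta$. Let $\Theta^+$ and $\varrho^+$ denote $\Theta$ and $\varrho$ with $\Delta$ replaced by $(m+1)\Delta$ and $\hat A$ unchanged.

For each $i$, choose $K^{(i)}$, a row $L_i$, and rows $\alpha^{il}$ with $\sum_{l=1}^n\alpha^{il}=\hat A_i-L_iC$. With $\tilde y[k]=y[k]-Cc[k]$, consider the IO
\begin{subequations}\label{e:io2}
\begin{align}
c_i[k+1]&=\hat A_ic[k]+L_i\tilde y[k]+\tilde f_i\big(c[k]+K^{(i)}\tilde y[k]\big)+\hat w_i,\\
r[k+1]&=R(r[k])+\delta,\qquad R_i(r)=\sum_l\max_\pm\Big(\big|\alpha^{il}\pm\Delta_{il}(I-K^{(i)}C)_l\big|\,r\Big).
\end{align}
\end{subequations}
For fixed $v>0$, minimizing $R_i(v)$ over these choices is an LP of polynomial size. Denote its value by $\Lambda_i(v)$.

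\begin{theorem}\label{t:lp}
Let Assumptions \ref{a:p} and \ref{a:w} hold, and let $\lambda>\varrho^+$ and $\eta>0$. Start from $v=\one$. While some $i$ has $\Lambda_i(v)>(1+\eta)\lambda v_i$, multiply that $v_i$ by $1+\eta$.
\begin{enumerate}[i.]
\item The procedure stops after at most $\sum_i\ln v_i^*/\ln(1+\eta)$ updates, where $v^*\ge\one$ is any vector with $\Theta^+(v^*)\le\lambda v^*$.
\item With the minimizers at the final $v$, \eqref{e:io2} is a recursive IO that satisfies positivity and has rate $(1+\eta)\lambda$.
\end{enumerate}
\end{theorem}
\begin{proof}
The main step is to show that $\Lambda(v)\le\Theta^+(v)$ for $v>0$. Fix $i$ and a splitting $\hat A_i=\sum_la^l$. By LP duality, there are rows $\ell^l_\pm$ with
\[
|a^l\pm\Delta_{il}I_l-\ell^l_\pm C|v=\max_{e\in\mathcal P(v)}(a^l\pm\Delta_{il}I_l)e.
\]
They are taken equal if $\Delta_{il}=0$. Choose $\alpha^{il}=a^l-\frac12(\ell^l_++\ell^l_-)C$, $L_i=\frac12\sum_l(\ell^l_++\ell^l_-)$, and $K^{(i)}$ with $\Delta_{il}K^{(i)}_l=\frac12(\ell^l_+-\ell^l_-)$. This shows that
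\[
\Lambda_i(v)\le\min_{\sum_la^l=\hat A_i}\ \sum_l\max_{e\in\mathcal P(v)}\big(a^le+\Delta_{il}|e_l|\big).
\]
The inner maxima are attained at vertices of $\mathcal P(v)$. By LP duality again, the right side equals $\hat A_i\bar e+\sum_l\Delta_{il}\E_{\mu_l}|e_l|$ for some probability distributions $\mu_1,\dots,\mu_n$ on the vertices with a common mean $\bar e$.

These distributions are merged by a counting argument of Shapley--Folkman type (cf.\ \cite{AE}). A vertex has at most $m$ coordinates with $|e_l|<v_l$, so the probabilities $\nu_l=\mu_1\{|e_l|<v_l\}$ sum to at most $m$. The distribution $\mu=(\mu_1+\sum_l\nu_l\mu_l)/(1+\sum_l\nu_l)$ has mean $\bar e$, and
\[
(m+1)\E_\mu|e_l|\ge(1-\nu_l)v_l+\nu_l\E_{\mu_l}|e_l|\ge\E_{\mu_l}|e_l|.
\]
Hence $\Lambda_i(v)\le\E_\mu\big(\hat A_ie+(m+1)\Delta_i|e|\big)\le\Theta_i^+(v)$.

A vector $v^*$ exists because $\lambda>\varrho^+$. The map $\Lambda$ is monotone. So if $v\le v^*$ and $v_i$ is updated, then $(1+\eta)\lambda v_i<\Lambda_i(v^*)\le\lambda v_i^*$. Thus $v\le v^*$ throughout, which proves assertion i.

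For $x\in\mathcal B[k]$ with $Cx=y[k]$, put $e=x-c[k]$. By \eqref{e:mv},
\[
|f_i(x)+\hat w_i-c_i[k+1]|\le\sum_l\big(|\alpha^{il}e|+\Delta_{il}|(I-K^{(i)}C)_le|\big)\le R_i(r[k]).
\]
This proves \eqref{e:rec} and positivity. At termination, $R(v)\le(1+\eta)\lambda v$. Since $R$ is monotone and positively homogeneous, the rate follows as in Lemma \ref{l:bench}.
\end{proof}

For example, let $m=1$, and suppose that every plant within the doubled Jacobian bounds has an ISS recursive IO. Then $\varrho^+<1$ by Lemma \ref{l:bench}, and Theorem \ref{t:lp} gives an ISS IO for the original bounds.

\section{Synthesis with Coordinate Transformation}\label{s:coord}
Let $z=Sx$ for a given invertible $S$, and put $U=S^{-1}$. An IO for $z$ is obtained from \eqref{e:io} by taking $T=S-NC$ and evaluating $f$ at $U(c+K^{(i)}(y-CUc))$. In \eqref{e:K}, $C$ is replaced by $CU$. In \eqref{e:sdp}, $Q=\diag(q)S-YC$, and the lower right block of \eqref{e:big} becomes
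\[
V^\top\big(S^\top\diag(Z_i)S-\diag(\Omega_i)\big)V.
\]

\begin{corollary}\label{c:coord}
Under Assumptions \ref{a:p} and \ref{a:w}, the modified program has the following properties:
\begin{enumerate}[i.]
\item Every solution gives an IO for $z$ that satisfies positivity and has rate $\lambda$.
\item Assertion iii of Theorem \ref{t:main} holds with $\Gamma=|(T\hat A-LC)U|+|T|\Delta|(I-KC)U|$. In particular, $\lambda_0<1$ whenever \cite[Corollary 1]{TA} applies with the same $S$.
\item If $v>0$ satisfies $|S_i\hat Ae|+|S_i|\Delta|e|\le\mu v_i$ for all $i$ and all $e\in\ker C$ with $|Se|\le v$, then $\lambda_0\le\kappa_m\mu$.
\end{enumerate}
\end{corollary}
\begin{proof}
Replace $X_{jj}$ by $(SXS^\top)_{jj}$ in the definition of $\mathcal X(v)$ and on the right of \eqref{e:key}. Replace $\diag(G_i)$ by $S^\top\diag(G_i)S$ in \eqref{e:dual}. The first three parts of the proof of Theorem \ref{t:main} then apply, with $Se=(I-K^{(i)}CU)(z-c)$. In the fourth part, use $\sqrt{\beta X\beta^\top}\le|(\beta-\ell C)U|v$, and apply Lemma \ref{l:round} to $CU$ and the rows $\beta_lU$. The comparison with \cite{TA} follows as in Corollary \ref{c:old}, by maximizing each entry of $|S(A-LC)U+SD(I-KC)U|$ over $D$.
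\end{proof}

The hypothesis of assertion iii says that every admissible linear plant maps $\{e\in\ker C:|Se|\le v\}$ into $\{e:|Se|\le\mu v\}$. This benchmark is weaker than that of Theorem \ref{t:main}, because one box has to serve all plants. The matrix $S$ is not optimized.

\section{Limits of Interval Observer Synthesis}\label{s:lim}
Let $S$ have full column rank, so that redundant coordinates are allowed. A matrix $\Gamma\ge0$ is called a \emph{linear comparison matrix} if, for every admissible $p$, there are a vector $b$ and an IO for $Sx$ that satisfies positivity and $r[1]\le\Gamma r[0]+b$ for all initial boxes. This IO may use $y[0]$ and $y[1]$ in any way.

One external result is needed. The width of a finite set in $\R^d$ is the least distance between two parallel hyperplanes that enclose it. By \cite{VVYZ}, there is $\tau_0>0$ such that the width of $n_0$ points, with $d$ part of the input, cannot be approximated within $(\log n_0)^{\tau_0}$ in polynomial time unless $\mathrm{NP}\subseteq\mathrm{QP}$. Here QP denotes deterministic quasi-polynomial time.

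\begin{theorem}\label{t:lim}
The following hold for data $(A,C,\underline D,\overline D)$ with $\underline D=-\overline D$.
\begin{enumerate}[i.]
\item For every power of two $m$ and every $\alpha>0$, there are data with $n=2m$ for which $\lambda_0\le\alpha\sqrt m$, while every linear comparison matrix, for every $S$, has $\rho(\Gamma)\ge\alpha m$.
\item For every power of two $m\ge2$, there are data with $\lambda_*\ge\sqrt{\log_2m}\,\varrho>0$.
\item There is $\tau>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{QP}$, no polynomial-time algorithm approximates $\varrho$ within $(\ln m)^\tau$ for all rational data with $m$ large.
\item It is NP-hard to distinguish the following two cases. In the first, every admissible $p$ has a possibly nonrecursive IO with $\|r[k]\|=O(\|\delta\|)$ for $k\ge1$. In the second, some admissible linear plant has an unobservable eigenvalue $2$.
\end{enumerate}
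\end{theorem}
\begin{proof}
The first three assertions use one construction. Let $B$ and $W$ have $d$ columns, with $W$ of rank $d$ and $\|B\xi\|_\infty\le\|W\xi\|_\infty$ for all $\xi$. Take $x=(u,z)$, $\ker C=\{(B\xi,W\xi):\xi\in\R^d\}$, and $A=0$. Let $\overline D$ have entries $\alpha$ in the columns of $u$ and zeros elsewhere. Then $\Theta(\one)=\mu\one$, where
\begin{align}
\mu=\alpha\max\{\|B\xi\|_1:\|W\xi\|_\infty\le1\}.\label{e:fam}
\end{align}
If $v>0$ has least entry $v_i$, then $\Theta_i(v)\ge\mu v_i$ by monotonicity. Hence $\varrho=\mu$.

\paragraph{Linear Comparison Systems}
Let $H$ be an $m\times m$ Hadamard matrix, $B=H/m$, and $W=I$. For $X\in\mathcal X(\one)$, the diagonal blocks satisfy $\tr X_{uu}=\tr X_{zz}/m\le1$. So $\phi(I_i,X)\le\alpha\sqrt m$, and \eqref{e:crit} gives $\lambda_0\le\alpha\sqrt m$.

Put $e^j=(H_{\cdot j}/m,I_{\cdot j})$ and $\sigma=\sum_j|Se^j|\ne0$. For a row $S_i$, the vector $\zeta=\sum_j\sgn(S_ie^j)e^j$ lies in $\mathcal P(\one)$, and $S_i\zeta=\sigma_i$. For each $j$, the function $p(x)=\alpha\zeta H_{\cdot j}^\top u$ is admissible and has $p(e^j)=\alpha\zeta$. Under the same disturbance, the initial states $\pm se^j$ produce the same $y[0]$ and $y[1]$. Their images under $S$ lie in the box with center $0$ and radius $s|Se^j|$. Positivity therefore forces $r_i[1]\ge s\alpha\sigma_i$, and $s\to\infty$ gives $\Gamma_i|Se^j|\ge\alpha\sigma_i$. Summation over $j$ yields $\Gamma\sigma\ge\alpha m\sigma$, so $\rho(\Gamma)\ge\alpha m$.

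\paragraph{Sharpness}
Let $B=I$, and let the rows of $W$ be all $2^d$ sign vectors, so that $m=2^d$. Then $\|W\xi\|_\infty=\|\xi\|_1$, and $\varrho=\alpha$ by \eqref{e:fam}. The vectors $e^l=(I_{\cdot l},W_{\cdot l})$ lie in $\mathcal P(\one)$, and every coordinate equals $\pm1$ on one of them. Since $Te^l=e^l$, it follows that $\|T_i\|_1\ge1$ for every $i$ and every $N$. The matrix $X=\frac1d\sum_le^l(e^l)^\top$ belongs to $\mathcal X(\one)$ and has $\phi(T_i,X)\ge\alpha\sqrt d$. By \eqref{e:key}, any solution of \eqref{e:sdp} has $G\one\ge\alpha^2d\,\one$. Together with $q^\top G\le\lambda^2q^\top$, this gives $\lambda\ge\alpha\sqrt d$.

\paragraph{Hardness of Approximation}
Take $n_0$ rational points that affinely span $\R^d$ (otherwise the width is zero), and let the rows of $W$ be their pairwise differences. Their width $\omega$ satisfies $1/\omega=\max\{\|\xi\|:\|W\xi\|_\infty\le1\}$. By \cite{ABI}, one can construct in polynomial time a sign matrix $B'$ with $J=O(d^2)$ rows such that a uniformly random row has four-wise independent unbiased entries. The product of this row with $\xi$ has second moment $\|\xi\|^2$ and fourth moment at most $3\|\xi\|^4$. As in \cite{Berger}, H\"older's inequality gives
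\[
\|\xi\|/\sqrt3\le\|B'\xi\|_1/J\le\|\xi\|.
\]
Let $s$ be the largest absolute row sum of $B'(W^\top W)^{-1}W^\top$. Take $B=B'/s$ and $\alpha=s/J$. Then $\|B\xi\|_\infty\le\|W\xi\|_\infty$, and \eqref{e:fam} gives $1/\sqrt3\le\varrho\,\omega\le1$. The number $m$ of outputs is of order $n_0^2$, so the assertion holds with $\tau=\tau_0/2$.

\paragraph{Nonrecursive Observers}
Given an integer row vector $a$ of length $d$, it is NP-complete to decide whether $as=0$ for some $s\in\{-1,1\}^d$ \cite{GJ}. Take measured states $y_0,\dots,y_d$ and unmeasured states $z\in\R^d$. Apart from the disturbance, let their successors be
\[
y_0^+=az,\qquad y_l^+=z_l+p_l(z_{l+1})\quad(l=1,\dots,d),\qquad z^+=2z,
\]
where $z_{d+1}=z_1$ and $|p_l'|\le1$. If $s$ exists, the choice $p_l(z_{l+1})=-s_ls_{l+1}z_{l+1}$ makes $(0,s)$ an unobservable eigenvector with eigenvalue $2$.

Otherwise, $|ae|+\sum_l\max\{|e_l|-|e_{l+1}|,0\}$ vanishes only at $e=0$. By compactness, it is at least a constant times $\|e\|$. It is at most $2\|\delta\|_1$ when $e$ is the difference of two values of $z[k-1]$ that are compatible with $y[k]$. The smallest box containing all successors compatible with $y[k]$ therefore has radius $O(\|\delta\|)$.
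\end{proof}

Assertion iv explains why the benchmark is restricted. Unless $\mathrm P=\mathrm{NP}$, the best worst-case rate over all IOs cannot be approximated within any factor in polynomial time.

\section{Numerical Examples}\label{s:ex}
Both examples are solved in closed form.

\subsection{Largest Admissible Nonlinearity}
The first example of \cite{TA} has $A=\diag(1,0)$, $C=[1\ \ 0]$, and $\overline D=-\underline D=\alpha\tilde D$. Here $\Theta(v)=\alpha v_2\tilde D_{\cdot2}$, so $\varrho=\alpha\tilde D_{22}$. The choice $N=0$, $L=K=C^\top$ in \eqref{e:Gam} gives $\rho(\Gamma)=\alpha\tilde D_{22}$. Thus $\lambda_0=\varrho$, and the SDP is exact. Table \ref{tab} compares the ranges of $\alpha$. No IO can exceed the new ranges, since $p(x)=(0,\alpha\tilde D_{22}x_2)$ creates an unobservable eigenvalue $\alpha\tilde D_{22}$. A linear comparison matrix also attains them in this example.

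\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.6}
\caption{Supremum of the $\alpha$ for which an ISS IO is synthesized}\label{tab}
\begin{tabular}{|c|c|c|c|c|c|c|}\hline
$\tilde D$&
$\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$&
$\left[\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right]$&
$\left[\begin{smallmatrix}1&1\\0&0\end{smallmatrix}\right]$&
$\left[\begin{smallmatrix}0&0\\1&1\end{smallmatrix}\right]$&
$\left[\begin{smallmatrix}0&1\\1&1\end{smallmatrix}\right]$&
$\left[\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right]$\\\hline
Reported in \cite{TA}&0.66&0.66&0.66&0.33&0.27&0.27\\\hline
Theorem \ref{t:main}&$\infty$&$\infty$&$\infty$&1&1&1\\\hline
\end{tabular}
\end{table}

\subsection{Advantage of the Root-Sum-Square Law}
The system in assertion i of Theorem \ref{t:lim} is $x[k+1]=p(u[k])+w[k]$ with $y=u-Hz/m$. Since $\|He/m\|_1\le\|e\|$ for all $e$, an IO of the form \eqref{e:io} is
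\[
c[k+1]=p\big(y[k]+Hc_z[k]/m\big)+\hat w,\qquad r[k+1]=\alpha\|r_z[k]\|\one+\delta,
\]
where $c_z$ and $r_z$ are the $z$-blocks of $c$ and $r$. Its rate is $\alpha\sqrt m$. For $m=16$ and $\alpha=0.2$, the rate is $0.8$, whereas every linear comparison matrix has spectral radius at least $3.2$. Already for $m=2$ and $1/2\le\alpha<1/\sqrt2$, this IO is ISS while no linear comparison matrix is Schur.

\section{Conclusions}
For NDTs with entrywise Jacobian bounds and $m$ linear outputs, Theorem \ref{t:main} gives an SDP that covers the designs of \cite{TA,KPY} and is within $O(\sqrt{\ln(m+1)})$ of the best worst-case rate of recursive IOs. Theorem \ref{t:lp} trades this loss for a factor $m+1$ in the Jacobian bounds. Theorem \ref{t:lim} shows that linear comparison systems can lose a factor $\sqrt m$, and that a power of $\ln m$ is unavoidable in polynomial time unless $\mathrm{NP}\subseteq\mathrm{QP}$. The best factor in Theorem \ref{t:lp}, the choice of coordinates, and comparable guarantees for the disturbance gain are not settled here.

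\end{document}
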